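# Deterministic Parallel Graph Augmentation to Achieve $k$-Edge-Connectivity in Directed Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** A directed communication network stays strongly connected after any $k-1$ link failures exactly when it is $k$-edge-connected. Suppose that any two agents may be linked and that parallel links are allowed. Frank showed how to achieve this property with the minimum number $\gamma$ of new links in polynomial time, but the known algorithms for general $k$ choose the links one after another. We show that a constant fraction of the missing links can always be chosen at once, deterministically. Our protocol takes $O(\log\gamma)$ rounds of network-wide analysis queries and examines $O(\gamma)$ candidate links, with constants independent of $k$. Combined with the recent NC algorithm for linear matroid intersection, it places directed edge-connectivity augmentation, with $k$ in unary, in deterministic NC. The same holds for Mader's directed splitting-off. With randomization, $O(\log^*\gamma+\log k)$ expected rounds suffice. In contrast, optimal protocols that only link an agent to agents that already reach it can need $\gamma$ rounds, even for $k=1$.

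## I. Introduction

Consensus and distributed optimization protocols usually need a strongly connected communication network, and they need it to remain so when links fail. Additional links are expensive. One therefore seeks the fewest new links that make a digraph $k$-edge-connected. In a large network, one also wants to choose these links without a long chain of dependent decisions.

For $k=1$, Eswaran and Tarjan [2] solved the problem in linear time. Parallel algorithms appear in [4], [5], and multi-agent protocols in [3]. Ramos, Poças and Pequito [1] proposed building an optimal solution incrementally: each round permanently installs a set of *tight* edges, each of which lowers the optimum by one. They bound the number of rounds by $O(\min\{\alpha,\beta\})$, where $\alpha$ and $\beta$ count the source and target components. They leave link costs and resilience to failures as future work.

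Their approach raises a basic question: how much of an optimal augmentation can be decided simultaneously? The difficulty is that edges which are individually tight can be wasteful together. Section III gives an example with six agents.

For general $k$, Frank [6] gave a polynomial algorithm, which also handles costs attached to the nodes. It first determines how many new edges start and end at each node. It then pairs these endpoints using the splitting-off theorem of Mader [7], and each pairing changes which later pairings are allowed. The faster algorithms in [8], [9] are also sequential. For undirected graphs, Benczúr [10] obtained a randomized parallel (RNC) algorithm, and the work in [11] uses polylogarithmically many maximum flows. Both rely on the structure of undirected cuts. We know of no published NC or RNC algorithm for digraphs and general $k$.

Our main contribution is a deterministic algorithm that finds a minimum $k$-edge-connectivity augmentation of a digraph in **polylogarithmic time on polynomially many processors** (Theorem 3). Here parallel edges are allowed, and $k$ is part of the input, in unary. The algorithm reduces network design to $O(\log\gamma)$ rounds of network analysis (Theorem 2). The analysis task is the analogue, for general $k$, of counting source components. It is in NC by the recent theorem of Chatterjee, Ghosh, Gurjar, Raj and Thierauf [12]. The task concerns the whole network, so our bounds measure rounds of analysis and parallel time. They are not bounds on messages between neighbors.

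The main new idea is that candidate links can be taken from a constant-degree expander on the available endpoints, without looking at the edges of the network. We prove that any family of cuts with small total slack leaves a large complete bipartite set of links untouched, and an expander must meet that set. A filtering procedure then extracts a linear number of compatible links.

Several ingredients are classical. The placement of endpoints and its uncrossing argument follow [6]. The matroid behind our filter is a count matroid in the sense of [13]. Finding a basis from the ranks of prefixes is standard in parallel computation [14], and removing successive bases is familiar from sparse connectivity certificates [15].

## II. Problem Statement

Let $G=(V,E)$ be a digraph with $n\ge2$ nodes (agents), possibly with parallel edges. It need not be weakly connected. A set $X$ is *proper* if $\emptyset\ne X\subsetneq V$. We write $\rho_G(X)$ and $\delta_G(X)$ for the numbers of edges entering and leaving $X$. The digraph is *$k$-edge-connected* if $\rho_G(X)\ge k$ for every proper $X$.

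For a vector $a$ on $V$, put $a(X)=\sum_{v\in X}a(v)$. A *subpartition* of $Z$ is a possibly empty family of disjoint nonempty subsets of $Z$. Logarithms in asymptotic bounds are taken to be at least $1$.

**$k$-MCDAP** (minimum cardinality digraph augmentation problem). *Given $G$ and $k\ge1$, find a smallest multiset $E^*$ of new edges such that $G+E^*$ is $k$-edge-connected.*

Let $\gamma=|E^*|$. Taking $k$ copies of a cycle through all nodes shows that $\gamma\le kn$. The problem in [1] is the case $k=1$. We make the following assumptions.

**Assumption 1.** A new edge may join any two agents. It may be parallel to an existing edge or to another new edge.

**Assumption 2.** If costs are given, a new edge $(u,v)$ costs $c^+(u)+c^-(v)$, where $c^+$ and $c^-$ are nonnegative and rational. Otherwise, set $c^+=c^-=0$.

**Assumption 3.** In statements about running time, edges are listed individually and $k$ is given in unary.

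Our protocol inspects the network only through *deficiency queries*. For a digraph $H$ on $V$, a vector $\tau\in\mathbb Z_{\ge0}^V$ and a set $Z\subsetneq V$, such a query returns

$$
\operatorname{def}(H,\tau,Z)=\max_{\mathcal X\text{ subpartition of }Z}\ \sum_{X\in\mathcal X}\bigl(k-\tau(X)-\rho_H(X)\bigr).
$$

Here $H$ is always $G$ with some edges added, or the reverse of such a digraph. For $k=1$ and $\tau=0$, the answer is the number of strongly connected components inside $Z$ that have no entering edge.

A *stage* is a collection of queries asked simultaneously. A *round* consists of a number of stages bounded by an absolute constant, followed by the permanent installation of some edges. We say that a problem is in NC if it can be solved deterministically in polylogarithmic time on polynomially many processors.

## III. Deterministic Parallel Graph Augmentation to Achieve $k$-Edge-Connectivity

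We first recall when prescribed endpoints can be paired (Lemma 1). Propositions 1–3 characterize the sets of edges that can be installed together and show how to extract such sets. We then describe the four phases of the protocol. Theorem 1 proves soundness, and Theorems 2 and 3 give the complexity.

A *state* $(H,a,b)$ consists of a digraph $H$ on $V$ and vectors $a,b\in\mathbb Z_{\ge0}^V$ with a common total $g=a(V)=b(V)$, called its *size*. Node $v$ owns $a(v)$ *receive ports* and $b(v)$ *transmit ports*. The two *slacks* of a set $X$ are

$$
\sigma^-(X)=\rho_H(X)+a(X)-k,\qquad \sigma^+(X)=\delta_H(X)+b(X)-k.
$$

Both functions are submodular. The state is *feasible* if both are nonnegative on all proper sets. Reversing $H$ and exchanging $a$ with $b$ exchanges the two signs.

A *link* pairs a transmit port with a receive port. A *matching* is a set of links with distinct ports, and it is *perfect* if it has $g$ links. To *install* a matching $F$, add the corresponding edges between the owners and delete the ports used. This gives a state $(H+F,a_F,b_F)$. Loops are permitted here.

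**Lemma 1** (Mader [7], Frank [6]; see [16, Theorem 5]). *Every feasible state $(H,a,b)$ has a perfect matching $M$ such that $H+M$ is $k$-edge-connected.*

A link is *inside* $X$ if both its owners belong to $X$. Let $e_F(X)$ count the links of $F$ inside $X$. For a sign $\theta\in\{-,+\}$, define the *violation*

$$
\omega_F^\theta(X)=e_F(X)-\sigma^\theta(X).
$$

This function is supermodular in $X$, because $e_F$ is. Every link with its receive port in $X$ either enters $X$ or lies inside it, and the symmetric statement holds for transmit ports. Hence

$$
\omega_F^-(X)=k-\rho_{H+F}(X)-a_F(X),\qquad
\omega_F^+(X)=k-\delta_{H+F}(X)-b_F(X). \tag{1}
$$

Call $F$ *safe* if $\omega_F^\theta(X)\le0$ for both signs and every proper $X$.

**Proposition 1.** *For a matching $F$ in a feasible state, the following are equivalent:*

1. *$F$ is safe.*
2. *Installing $F$ gives a feasible state.*
3. *$F$ extends to a perfect matching $M$ such that $H+M$ is $k$-edge-connected.*

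*Proof.* The first two statements are equivalent by (1). The second implies the third by Lemma 1. If the third holds, then $\omega_F^\theta\le\omega_M^\theta\le0$ on proper sets, again by (1). ∎

> *Illustrative example.* Let $k=1$, and consider the edges
> $$s_1\to t_1,t_2,t_3,\qquad s_2\to t_1,t_2,\qquad s_3\to t_3.$$
> Here $\gamma=3$. Give each $s_i$ a receive port and each $t_i$ a transmit port. The links $(t_1,s_1)$ and $(t_2,s_2)$ are each safe, and they form a tight set in the sense of [1]. However, both lie inside $X=\{s_1,s_2,t_1,t_2\}$, and $\sigma^-(X)=1$. Installing both leaves the two source components $X$ and $\{s_3\}$, so the optimum falls by only one. Thus [1, Proposition 2], which asserts a decrease of one per edge of a tight set, needs an additional hypothesis such as safety.

Intersecting proper sets can be uncrossed unless their union is $V$. The next lemma limits this exception.

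**Lemma 2.** *In a feasible state of size $g$, let $X_1,X_2,X_3$ be proper sets whose pairwise unions are $V$. Then $\sum_i\sigma^\theta(X_i)\ge g$ for either sign $\theta$.*

*Proof.* By symmetry, take $\theta=-$. The complements $Y_i=V\setminus X_i$ are proper and disjoint. Feasibility gives $\rho_H(X_i)=\delta_H(Y_i)\ge k-b(Y_i)$. Therefore $\sigma^-(X_i)\ge g-a(Y_i)-b(Y_i)$. The three bounds sum to at least $3g-2g$. ∎

Fix a sign $\theta$ and a *root* $r\in V$. A matching $F$ is *$(\theta,r)$-safe* if $\omega_F^\theta(X)\le0$ for all nonempty $X\subseteq V\setminus\{r\}$. This property passes to subsets. Define the *excess* of a matching $R$ by

$$
\operatorname{ex}_r^\theta(R)=\max_{\mathcal X\text{ subpartition of }V\setminus\{r\}}\ \sum_{X\in\mathcal X}\omega_R^\theta(X).
$$

By (1), the excess is a single deficiency query. For an ordered matching $R=(f_1,\dots,f_m)$ with prefixes $P_j=\{f_1,\dots,f_j\}$, put

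$$
\operatorname{Select}_r^\theta(R)=\{f_j:\operatorname{ex}_r^\theta(P_j)=\operatorname{ex}_r^\theta(P_{j-1})\}.
$$

This set is computed in one stage.

**Proposition 2.** *In a feasible state, let $B=\operatorname{Select}_r^\theta(R)$. Then $B$ is $(\theta,r)$-safe and $|R\setminus B|=\operatorname{ex}_r^\theta(R)$. Moreover, there is a subpartition $\mathcal X$ of $V\setminus\{r\}$ such that every link of $R\setminus B$ lies inside a member of $\mathcal X$, and*

$$
\sum_{X\in\mathcal X}\sigma^\theta(X)\le|B|.
$$

*Proof.* We omit $\theta$. Let $I$ be a maximal $(\theta,r)$-safe subset of a matching $Q$. Call a nonempty $X\subseteq V\setminus\{r\}$ *saturated* if $\omega_I(X)=0$. If saturated sets $X$ and $Y$ intersect, then

$$
0\ge\omega_I(X\cup Y)\ge\omega_I(X)+\omega_I(Y)-\omega_I(X\cap Y)\ge0.
$$

Thus the maximal saturated sets form a subpartition $\mathcal X$. By the maximality of $I$, each link of $Q\setminus I$ lies inside one of them. Consequently,

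$$
\sum_{X\in\mathcal X}\omega_Q(X)=|Q\setminus I|,\qquad
\sum_{X\in\mathcal X}\sigma(X)=\sum_{X\in\mathcal X}e_I(X)\le|I|.
$$

Every nonempty $X$ avoiding $r$ satisfies $\omega_Q(X)\le e_{Q\setminus I}(X)$. No subpartition therefore has total violation above $|Q\setminus I|$, and so $\operatorname{ex}_r(Q)=|Q\setminus I|$.

Now scan $R$ greedily, keeping $f_j$ whenever the kept set remains $(\theta,r)$-safe. The set $I_j$ kept after $j$ steps is maximal in $P_j$, so $\operatorname{ex}_r(P_j)=j-|I_j|$. Hence $f_j$ is kept exactly when the excess does not change. This gives $B=I_m$, and all the claims follow with $Q=R$. ∎

A selection does not control the sets that contain its root. Three successive selections, with suitably chosen roots, control all proper sets.

**Proposition 3.** *In a feasible state of size $g$, let $R_0\supseteq R_1\supseteq R_2\supseteq R_3$ be matchings with $|R_0|\le\max\{g/3,\,g-2k\}$. For $j=0,1,2$, suppose that $r_j$ maximizes $\operatorname{ex}_r^\theta(R_j)$ over $r\in V$ and that $R_{j+1}$ is $(\theta,r_j)$-safe. Then $\omega_{R_3}^\theta(X)\le0$ for every proper $X$.*

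*Proof.* By symmetry, take $\theta=-$. Write $\omega_j=\omega_{R_j}^-$, so that $\omega_0\ge\omega_1\ge\omega_2\ge\omega_3$. Suppose that $\omega_3(X)>0$ for a proper $X$.

Let $j\in\{1,2\}$. Every proper set on which $\omega_j$ is positive contains $r_0$, so a subpartition has at most one such member. It follows that $r_j$ lies outside some set $X_j$ that maximizes $\omega_j$ over all proper sets. Also $\omega_j(X_j)>0$ and $r_0\in X_j$.

We claim that every proper $Y$ with $\omega_{j+1}(Y)>0$ satisfies $Y\cup X_j=V$. Otherwise $\omega_j(Y\cup X_j)\le\omega_j(X_j)$, and supermodularity gives $\omega_j(Y)\le\omega_j(Y\cap X_j)$. Deleting links lowers the violation of $Y$ at least as much as that of $Y\cap X_j$. Hence

$$
0<\omega_{j+1}(Y)\le\omega_{j+1}(Y\cap X_j).
$$

But $Y\cap X_j$ contains $r_0$ and avoids $r_j$. This contradicts the $(\theta,r_j)$-safety of $R_{j+1}$ and proves the claim.

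Apply the claim with $(j,Y)=(1,X_2)$, $(1,X)$ and $(2,X)$. The sets $X_1,X_2,X$ then have pairwise unions $V$, and $\omega_0$ is positive on each of them.

If $|R_0|\le g/3$, each of the three has slack below $g/3$, contrary to Lemma 2. If $|R_0|\le g-2k$, then (1) gives $a_{R_0}(X_1)<k$ and $a_{R_0}(X_2)<k$. Since these two sets cover $V$, we get $g-|R_0|<2k$, again a contradiction. ∎

We can now state the protocol. It uses the absolute constants $d=8^{46}$ and $K=12d$, which we have not optimized.

**Algorithm 1.** Run Phase 1. While the current size $g$ is at least $3$, run Phases 2, 3 and 4, which together form one round. When $g\le2$, test the at most two perfect matchings and install one that gives a $k$-edge-connected digraph.

The last test takes one stage, because $H+M$ is $k$-edge-connected exactly when $\operatorname{def}(H+M,0,V\setminus\{r\})=0$ for all $r$.

**Phase 1: Placement of ports.**

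1. Order the nodes so that $c^-(v_1)\ge\dots\ge c^-(v_n)$. Let $Z_i=\{v_1,\dots,v_i\}$.
2. Query $D_i=\operatorname{def}(G,0,Z_i)$ for $0\le i<n$. Set $a(v_i)=D_i-D_{i-1}$ for $1\le i<n$, and set $a(v_n)=0$.
3. Query $\operatorname{def}(G,a,V\setminus\{r\})$ for every $r$. Reset $a(v_n)$ to the largest answer.
4. Compute $b$ in the same way from $c^+$ and the reverse of $G$.
5. If $a(V)\ne b(V)$, equalize them by increasing the vector with smaller total at the last node of its order. Set $H=G$.

Phase 2 uses the Margulis–Gabber–Galil expander on $\mathbb Z_q^2$. It is defined by the eight permutations that send $(x,y)$ to

$$
(x\pm2y,\,y),\quad(x\pm(2y+1),\,y),\quad(x,\,y\pm2x),\quad(x,\,y\pm(2x+1)).
$$

The sum $A$ of their permutation matrices is symmetric. For every $q$, it has norm at most $5\sqrt2$ on the vectors orthogonal to the all-ones vector [17, Section 8].

**Phase 2: Proposals from an expander.**

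1. Number the remaining ports of each type $0,\dots,g-1$. Put $q=\lceil\sqrt g\rceil$ and identify $\mathbb Z_q^2$ with $\{0,\dots,q^2-1\}$.
2. For each of the $d$ words $\pi$ of length $46$ in the eight permutations, form the matching that links transmit port $i$ to receive port $\pi(i)$ whenever $i,\pi(i)<g$.
3. Cut each matching into at most five *batches* of size at most $g/3$. This is possible because $\lfloor g/3\rfloor\ge g/5$ for $g\ge3$.

The links in the batches are the *candidates*. We count them with multiplicity, so there are at most $dg$.

**Phase 3: Filtering of proposals.** Perform three *filter steps* with $\theta=-$, followed by three with $\theta=+$. A filter step treats every current batch $R$ in parallel, as follows.

1. Choose $r\in V$ maximizing $\operatorname{ex}_r^\theta(R)$.
2. For $j=1,\dots,K$, compute $B_j=\operatorname{Select}_r^\theta\bigl(R\setminus(B_1\cup\dots\cup B_{j-1})\bigr)$.
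3. Replace $R$ by the batches $B_1,\dots,B_K$, and discard its remaining links.

The state does not change during this phase.

**Phase 4: Augmentation.** Install a largest batch.

> *Illustrative example.* In the network above, Phase 1 places the ports as described there. To see how selection separates conflicting links, take $R=((t_1,s_1),(t_2,s_2))$, $\theta=-$ and $r=s_3$. The prefixes of lengths $0,1,2$ have excesses $0,0,1$. Hence $B_1=\{(t_1,s_1)\}$ and $B_2=\{(t_2,s_2)\}$. The set $B_1$ extends to the optimal solution $\{(t_1,s_1),(t_2,s_3),(t_3,s_2)\}$.

**Proposition 4.** *Phase 1 produces a feasible state of size $\gamma$. Every multiset $E'$ for which $G+E'$ is $k$-edge-connected costs at least $\sum_v\bigl(c^-(v)a(v)+c^+(v)b(v)\bigr)$.*

*Proof.* For $i=1,\dots,n$ in turn, let $\hat a(v_i)$ be the least nonnegative integer such that $\rho_G(X)+\hat a(X)\ge k$ for all proper $X$ with $v_i\in X\subseteq Z_i$. This inequality then holds for every proper $X$. Call a proper set *critical* if equality holds.

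If $\hat a(v_i)>0$, then $v_i$ lies in a critical subset of $Z_i$. By submodularity, two intersecting critical sets have a critical union unless that union is $V$.

For $i<n$, the maximal critical subsets of $Z_i$ are therefore disjoint, and they cover the support of $\hat a$ in $Z_i$. Summing over them gives $\hat a(Z_i)\le D_i$. The reverse inequality holds because $\hat a(X)\ge k-\rho_G(X)$ for every proper $X$. Thus step 2 computes $\hat a$ on $Z_{n-1}$.

After step 2, every proper set with $k-a(X)-\rho_G(X)>0$ contains $v_n$. A subpartition has at most one such member, so step 3 computes $\hat a(v_n)$.

We next show that $\hat a(V)\le\gamma$. If the maximal critical sets are disjoint, then $\hat a(V)$ is the sum of $k-\rho_G(X)$ over them. This is at most $\gamma$, since a new edge enters at most one of these sets. Otherwise, two of them, $X$ and $Y$, cover $V$. Their complements are disjoint, so

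$$
\hat a(V)\le\hat a(X)+\hat a(Y)=\bigl(k-\delta_G(V\setminus X)\bigr)+\bigl(k-\delta_G(V\setminus Y)\bigr)\le\gamma.
$$

The same argument applies to $b$. Hence step 5 gives a feasible state of size at most $\gamma$. By Lemma 1, its size is exactly $\gamma$.

Finally, let $a'(v)$ count the edges of $E'$ with head $v$. Then $a'(Z_i)\ge D_i=a(Z_i)$ for $i<n$, and $a'(V)\ge\gamma=a(V)$. With $c^-(v_{n+1})=0$, summation by parts gives

$$
\sum_v c^-(v)\bigl(a'(v)-a(v)\bigr)=\sum_{i=1}^n\bigl(c^-(v_i)-c^-(v_{i+1})\bigr)\bigl(a'(Z_i)-a(Z_i)\bigr)\ge0.
$$

The tails are treated in the same way. ∎

**Theorem 1.** *Under Assumptions 1 and 2, Algorithm 1 is sound. At every moment, the installed edges extend to a solution of $k$-MCDAP that also has minimum cost among all augmentations to $k$-edge-connectivity. On termination, they form such a solution.*

*Proof.* Phase 1 gives a feasible state. In a round that starts from a feasible state, each final batch is the last of a chain of nested batches of size at most $g/3$. Apply Proposition 3 to the first three filter steps and then to the last three. Violations do not increase when links are removed, so every final batch is safe.

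By Proposition 1, feasibility is preserved and the remaining ports can always be paired to achieve $k$-edge-connectivity. In particular, the last step of the algorithm succeeds. The resulting augmentation uses exactly the ports of Phase 1, so it has minimum size and minimum cost by Proposition 4. Having minimum size, it contains no loop. ∎

It remains to show that filtering leaves a large batch. The next proposition is the central step.

**Proposition 5.** *In a feasible state of size $g>0$, let $\mathcal X^-$ and $\mathcal X^+$ be finite families of proper sets, with repetitions allowed. Suppose that*

$$
\sum_{X\in\mathcal X^\theta}\sigma^\theta(X)\le g/4\qquad\text{for both signs }\theta.
$$

*Then there are a set $U$ of transmit ports and a set $W$ of receive ports, each of size at least $g/32$, such that no link of $U\times W$ lies inside a member of either family.*

*Proof.* Within each family, repeatedly replace two intersecting members by their union, provided that the union is not $V$. Their intersection has nonnegative slack, so by submodularity the total slack does not increase. It suffices to prove the claim for the resulting families.

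Each resulting family is either a subpartition or a pair of sets with union $V$. Indeed, suppose that members $X$ and $Y$ intersect, so that $X\cup Y=V$. A third member $Z$ would meet one of them, say $X$, and so $Z\cup X=V$. Then $Z$ contains the nonempty set $V\setminus X\subseteq Y$. It therefore meets $Y$, and $Z\cup Y=V$. This contradicts Lemma 2.

Call a link *$\theta$-free* if it lies inside no member of $\mathcal X^\theta$. For each sign, we construct random sets of ports $U^\theta,W^\theta$ with two properties. Every link of $U^\theta\times W^\theta$ is $\theta$-free, and each $\theta$-free link belongs to this product with probability at least $1/4$.

- Suppose that $\mathcal X^\theta$ is a subpartition. Group the ports by the member that contains their owner, and put each remaining port in a group of its own. Color the groups red or blue, independently and uniformly. Take the red transmit ports and the blue receive ports. The $\theta$-free links are exactly those between different groups, so both properties hold.
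- Suppose that $\mathcal X^\theta=\{X,Y\}$ with $X\cup Y=V$. The $\theta$-free links are exactly those between $X\setminus Y$ and $Y\setminus X$. Choose one of these two sets uniformly. Take its transmit ports and the receive ports of the other.

Make the choices for the two signs independently, and set $U=U^-\cap U^+$ and $W=W^-\cap W^+$.

By Proposition 1, there is a safe perfect matching $M$. Since $e_M(X)\le\sigma^\theta(X)$ on proper sets, at most $g/4$ of its links fail to be $\theta$-free for each sign. At least $g/2$ of its links are therefore free for both signs, and

$$
\mathbb E\,|M\cap(U\times W)|\ge\frac g2\cdot\frac1{16}=\frac g{32}.
$$

Some outcome reaches this bound. Because $M$ is a matching, that outcome has $|U|,|W|\ge g/32$. ∎

The matching $M$ and the random choices are used only in this proof. The algorithm never needs to find $U$ and $W$, because its candidates meet every product of this size.

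**Proposition 6.** *If $U$ and $W$ are sets of at least $g/32$ transmit ports and receive ports, respectively, then at least $dg/2^{13}$ candidates of Phase 2 belong to $U\times W$.*

*Proof.* Put $z=\sqrt{|U||W|}\ge g/32$. Since $q^2\le4g$, we have $z/q^2\ge1/128$. The number of candidates in $U\times W$ is $\mathbf 1_U^{\mathsf T}A^{46}\mathbf 1_W$. Separating the components along the all-ones vector gives

$$
\mathbf 1_U^{\mathsf T}A^{46}\mathbf 1_W\ge\frac{dz^2}{q^2}-(5\sqrt2)^{46}z
=dz\left(\frac z{q^2}-\Bigl(\frac{25}{32}\Bigr)^{23}\right).
$$

As $(25/32)^{23}<1/256$, this is at least $dz/256\ge dg/2^{13}$. ∎

**Theorem 2.** *There is an absolute constant $\varepsilon>0$ such that Phases 2–4, applied to any feasible state of size $g\ge3$, install at least $\varepsilon g$ links. Consequently, Algorithm 1 terminates in $O(\log\gamma)$ rounds, examines $O(\gamma)$ candidates, and asks $O(\gamma+n\log\gamma)$ deficiency queries. The constants do not depend on $k$.*

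*Proof.* Consider a batch $R$ in a filter step with sign $\theta$. The sets $B_1,\dots,B_K$ are disjoint, so some $B_j$ has size at most $|R|/K$. Every link discarded from $R$ was offered to the selection that produced $B_j$ and was rejected. By Proposition 2, these links lie inside members of a family of proper sets whose total $\sigma^\theta$-slack is at most $|R|/K$.

Collect these families over all batches and all three filter steps of sign $\theta$, and call the result $\mathcal X^\theta$. At each step the batches have total size at most $dg$. Hence

$$
\sum_{X\in\mathcal X^\theta}\sigma^\theta(X)\le\frac{3dg}{K}=\frac g4.
$$

Let $U$ and $W$ be given by Proposition 5. No candidate in $U\times W$ is ever discarded, so at least $dg/2^{13}$ candidates survive, by Proposition 6. They are distributed among at most $5dK^6$ batches. The largest batch therefore has at least $\varepsilon g$ links, where $\varepsilon=(5\cdot2^{13}K^6)^{-1}$.

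The size thus decreases geometrically from $\gamma$. Phase 1 asks $O(n)$ queries in a constant number of stages. A round of size $g$ examines at most $dg$ candidates and asks $O(n+g)$ queries in at most $6(K+1)$ stages. Summing over the rounds gives the stated bounds. ∎

To answer the queries, we use two known results.

**Lemma 3** (Arkhipov and Kolmogorov [9, Theorem 1.2]). *Let $\tau:V\to\{0,\dots,k\}$. Let $\mu$ be the largest size of a set of edges of $H$ that is a union of $k$ forests, ignoring directions, and has at most $k-\tau(v)$ edges entering each node $v$. Then*

$$
nk-\tau(V)-\mu=\max_{\mathcal X\text{ subpartition of }V}\ \sum_{X\in\mathcal X}\bigl(k-\tau(X)-\rho_H(X)\bigr).
$$

**Lemma 4** (Chatterjee et al. [12]). *Linear matroid intersection is in NC. That is, given two rational matrices with the same column indices, one can compute in NC the largest size of an index set whose columns are independent in both.*

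**Theorem 3.** *Under Assumptions 1–3, $k$-MCDAP is in NC. The solution found also has minimum cost.*

*Proof.* Consider a query $\operatorname{def}(H,\tau,Z)$. Replace $\tau$ by $\min\{\tau,k\}$ on $Z$ and by $k$ outside $Z$. The sets that contribute positively in Lemma 3 are now exactly those that contribute positively to the query, and their contributions agree. It therefore suffices to compute $\mu$.

Delete the loops of $H$ and number its edges $1,\dots,m$. Form two matrices with columns indexed by pairs $(e,j)$, where $1\le e\le m$ and $1\le j\le k$.

- The first matrix has $k$ blocks of $n$ rows. Column $(e,j)$ is the signed incidence vector of $e$ in block $j$, and is zero elsewhere. A set of columns is independent exactly when, for each $j$, its edges with index $j$ form a forest.
- The second matrix has a block of $k-\tau(v)$ rows for each node $v$. If $e$ has head $v$, column $(e,j)$ has entries $e^0,e^1,\dots,e^{k-\tau(v)-1}$ in that block, and is zero elsewhere. By the Vandermonde determinant, a set of columns is independent exactly when no edge repeats and at most $k-\tau(v)$ of its edges enter each $v$.

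The largest common independent set has size $\mu$. The matrices have polynomial bit length and can be built in NC. By Lemma 4, each query can be answered in NC.

By Theorem 2, Algorithm 1 has $O(\log\gamma)=O(\log(kn))$ stages, each with polynomially many queries. Its other operations are sorting, prefix sums, maxima and integer arithmetic, all of which are in NC. Theorem 1 gives optimality. ∎

Phases 2–4 can start from any feasible state, so they also give a parallel version of Mader's theorem.

**Corollary 1.** *Let $D$ be a digraph on $V\cup\{z\}$, with edges listed individually, in which $z$ has no loop and has equal in-degree and out-degree. Suppose that there are $k$ edge-disjoint paths from each node of $V$ to each other node of $V$. Then one can pair, in NC, the edges entering $z$ with those leaving $z$ so that replacing every pair $(u,z),(z,v)$ by $(u,v)$ gives a $k$-edge-connected digraph on $V$.*

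*Proof.* Let $H=D-z$. Let $a(v)$ count the edges $(z,v)$, and let $b(v)$ count the edges $(v,z)$. The path hypothesis makes this state feasible. Run Algorithm 1 without Phase 1. ∎

Any proof of Theorem 3 must in particular place bipartite matching in NC. Indeed, given nodes $s$ and $t$ of a digraph, add $k$ edges from every other node to $s$ and $k$ edges from $t$ to every other node. Then $\gamma=0$ exactly when the original digraph has $k$ edge-disjoint paths from $s$ to $t$. Theorems 1 and 2 do not depend on [12].

## IV. Illustrative Examples

The choice of candidates has a large effect on the number of rounds. We illustrate this with links to upstream agents (Section IV-A) and with random links (Section IV-B).

### A. Upstream Links

Call a new edge $(u,v)$ *upstream* if there is a path from $v$ to $u$ at the start of the round that installs it. The protocol of [1] installs only upstream edges. Under this restriction, linearly many rounds can be necessary, even with full knowledge of the network.

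**Proposition 7.** *For $k=1$ and every $p\ge2$, there is a weakly connected digraph with $2p$ nodes and $\alpha=\beta=\gamma=p$ on which every optimal augmentation by upstream edges takes at least $p$ rounds.*

*Proof.* Take nodes $s_i,t_i$ for $0\le i<p$. Include the edges $(s_0,t_i)$ for all $i$ and the edges $(s_i,t_i)$ for $i\ge1$. Then $\gamma=p$ by [2]. An optimal solution has exactly one edge leaving each $t_i$ and exactly one entering each $s_i$, and it has no other edges.

Ignore rounds that install nothing. We show by induction that after $j<p$ rounds the installed edges are

$$
(t_{i_1},s_{i_0}),\ (t_{i_2},s_{i_1}),\ \dots,\ (t_{i_j},s_{i_{j-1}})
$$

for distinct indices $i_0=0,i_1,\dots,i_j$.

If $i$ is not among these indices, then $s_i$ reaches no other node than $t_i$. Installing $(t_i,s_i)$ would leave $\{s_i,t_i\}$ without an outgoing edge in the final digraph. The only possible head is therefore $s_{i_j}$, and the next round installs a single edge $(t_i,s_{i_j})$.

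If $i\ne0$, the induction continues with $i_{j+1}=i$. If $i=0$, the set $\{s_{i_h},t_{i_h}:0\le h\le j\}$ has no entering edge in the final digraph. It must then be all of $V$, so this is round $p$. ∎

### B. Random Links

When $g$ is much larger than $k$, almost all of a random matching can be installed. A *random round* proceeds as follows.

1. Fix $g-2k$ transmit ports. Link them, in order, to distinct receive ports chosen uniformly at random. Call this matching $R$.
2. Three times with $\theta=-$ and then three times with $\theta=+$, replace the current matching $R'$ by $\operatorname{Select}_r^\theta(R')$, where $r$ maximizes $\operatorname{ex}_r^\theta(R')$.
3. Install the remaining matching.

The installed matching is always safe, by Propositions 2 and 3.

**Theorem 4.** *Modify Algorithm 1 to use random rounds while $g>100k$. Under Assumptions 1 and 2, it returns an optimal augmentation, and its expected number of rounds is $O(\log^*\gamma+\log k)$.*

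*Proof.* Optimality follows as in Theorem 1. To bound the rounds, fix a sign $\theta$ and a root $r^*$ before drawing $R$. Reveal the links of $R$ in order while running the greedy scan from Proposition 2. Let $I$ be the set kept so far, and let $u$ own the next transmit port.

The next link is rejected only if its receive port lies in a saturated set that contains $u$. There is at most one maximal such set $X$.

For $\theta=-$, equation (1) gives $a_I(X)\le k$. Every receive port not yet drawn is unused by $I$. If $i$ receive ports remain to be drawn, the probability of rejection is thus at most $k/i$. By Proposition 2, the excess equals the number of rejections, so

$$
\mathbb E\operatorname{ex}_{r^*}^-(R)\le\sum_{i=1}^{g}\min\{1,k/i\}\le k\bigl(1+\ln(g/k)\bigr).
$$

The same calculation applies to a uniformly random perfect matching $M$. The distribution of $M$ is symmetric in the two types of ports, so the bound also holds for $\mathbb E\operatorname{ex}_{r^*}^+(M)$. Since $R$ is distributed as a restriction of $M$ and excess is monotone, the bound holds for $R$ with both signs.

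By (1), every violation is at most $k$. Removing from a subpartition the member that contains $r^*$ therefore gives

$$
\operatorname{ex}_r^\theta(R')\le\operatorname{ex}_{r^*}^\theta(R)+k
\qquad\text{for all }r\in V\text{ and }R'\subseteq R.
$$

This bounds the number of links lost in each of the six selections. The new size $g'$ satisfies

$$
\mathbb E\,g'\le2k+6k\bigl(2+\ln(g/k)\bigr)=k\bigl(14+6\ln(g/k)\bigr).
$$

Put $x=g/k$. By Markov's inequality, each random round reduces $x$ to at most $28+12\ln x$ with probability at least $1/2$. No round increases $x$, and $O(\log^*\gamma)$ such reductions bring it to at most $100$. The remaining $O(\log k)$ rounds are given by Theorem 2. ∎

## V. Conclusions

When arbitrary and parallel links are allowed, a minimum augmentation of a digraph to $k$-edge-connectivity can be built in logarithmically many rounds of deficiency queries, without withdrawing any installed link. For unary $k$, this places the problem in deterministic NC, together with its node-cost version and directed splitting-off. Optimal protocols restricted to upstream links can need linearly many rounds already for strong connectivity.

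The constants in the deterministic protocol are far too large for practical use, and we have not bounded the cost of answering its queries by local messages. Both points deserve further study. It also remains open whether the $\log k$ term in Theorem 4 can be removed, and whether augmentation against node failures is in NC for general $k$.
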